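\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\RR}{\mathsf{RR}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ind}{\mathbf{1}}

\title{Feature-Oblivious Label Privacy on Noisy Labels\\ Reduces to Randomized Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

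\begin{document}
\maketitle

\begin{abstract}
In feature-oblivious label differential privacy (DP), the holder of $n$ labels sends one private message to the holder of the features. The message may depend on all the labels jointly. We prove that when the labels are noisy or incomplete, every such message is, up to vanishing error, a post-processing of independent randomized responses on the underlying labels. We determine exactly which finite noise models have this property, and show that the simulating noise rate $\Theta(1/\log n)$ is optimal in general. This yields a characterization of efficient learning: a regression or classification problem is learnable from incomplete labels by a feature-oblivious protocol with a polynomial-size learner if and only if it is so learnable under random label noise. If learning parity with noise is hard, there is a simple regression problem that is easy under label DP and hard for every feature-oblivious mechanism.
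\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dmns} limits what the output of a computation reveals about any one record. In many supervised learning applications only the labels need this protection, which leads to \emph{label DP} \citep{ch}. In advertising, for instance, a publisher holds the features and an advertiser observes the purchases. For this situation \citet{ghazi23} introduced \emph{feature-oblivious label DP}: the labels party, without seeing any features, sends a single DP message to the features party, which then trains a model. They closed by calling for a theoretical study of this setting, and by asking for better algorithms that are aware of the features.

The mechanisms of \citet{ghazi23} and \citet{unbiased} estimate a prior and then randomize each label separately. The setting allows much more. The labels party can release noisy sums over overlapping groups, noisy parity checks, or the output of an exponential mechanism on the whole label vector. Some of these cannot be imitated label by label. A private sum of $n$ bits has error $O(1)$, whereas randomized response gives error of order $\sqrt n$. This leaves a basic question open:
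\begin{center}
\emph{Can some joint mechanism make a problem efficiently learnable\\ when randomizing labels separately does not?}
\end{center}
Information bounds do not settle this. Randomized labels already determine a parity function, for example, and the difficulty is to find it.

\paragraph{Our Contributions.}
We answer the question for protocols that tolerate missing labels, by showing how to simulate arbitrary mechanisms. Let $U_i$ be the underlying label of user $i$, and let $Y_i$ be the value that the labels party records.

\begin{itemize}[leftmargin=*]
\item \emph{Simulation.} Suppose that no nonconstant function of $U_i$ can always be read off from $Y_i$. This holds if $1\%$ of the labels are missing, or if $1\%$ of the purchases are recorded as non-purchases. Then for any fixed $\eps$ and any $\delta=o(1/n)$, every $(\eps,\delta)$-DP message can be simulated, jointly with the data, from randomized responses on the $U_i$ with noise rate $\Omega(1/\log n)$ (Theorem~\ref{thm:connected}). If only a $\rho$ fraction of the labels is recorded, randomized response with privacy parameter $O(\sqrt{\rho\log n})$ suffices (Theorem~\ref{thm:sparse}).

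\item \emph{Tightness.} The condition on the noise is necessary, the rate $1/\log n$ cannot be improved in general, and $\sqrt{\rho\log n}$ is optimal up to the logarithm (Proposition~\ref{prop:tight}).

\item \emph{A characterization of efficient learning.} For any bounded loss and any family of distributions over a fixed finite label set, efficient feature-oblivious learning from incomplete labels is equivalent to efficient learning under random label noise (Theorem~\ref{thm:equiv}). This is an analog, for the feature-oblivious setting, of the equivalence between local DP and statistical queries \citep{klnrs}.

\item \emph{The price of obliviousness.} Under the learning parity with noise (LPN) assumption, feature-aware label DP is superpolynomially faster than all feature-oblivious protocols on a simple regression problem (Corollary~\ref{cor:lpn}).
\end{itemize}

Neither noise nor privacy gives the simulation alone. With $1\%$ of the labels missing, the other $99\%$ are exact, and randomized response cannot produce exact labels. With no noise, the private sum is a counterexample. Our proof combines the two by exchanging recorded labels for randomized responses one at a time, in such a way that no exchange weakens the privacy of the remaining labels.

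\paragraph{Organization.}
Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:sim} presents the simulation, and Section~\ref{sec:learn} its consequences for learning. Related work is discussed in Section~\ref{sec:related}, and limitations and open questions in Section~\ref{sec:conc}. Complete proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\TV$ for total variation distance and $x_+$ for $\max(x,0)$. If $W$ is a channel and $\pi$ is a distribution on its inputs, then $\pi W$ is the distribution of its output. Messages take values in a countable set.

\begin{definition}[Feature-oblivious label DP; \citealp{ghazi23}]
A mechanism $M$ on $\gY^n$ is \emph{$(\eps,\delta)$-DP} if $\Pr[M(y)\in S]\le e^\eps\Pr[M(y')\in S]+\delta$ for all sets $S$ and all $y,y'$ differing in one coordinate. In a \emph{feature-oblivious} protocol, the labels party sends $M(Y_1,\dots,Y_n)$ for such an $M$. The features party computes a predictor from this message and the features $X_1,\dots,X_n$.
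\end{definition}

We place no computational restriction on $M$. The underlying labels lie in $\gU=\{0,\dots,k-1\}$. For $\theta\in(0,1)$, \emph{randomized response} $\RR_\theta(u)$ \citep{warner} outputs $u$ with probability $\theta$, and a uniform element of $\gU$ otherwise. Its privacy parameter is $\ln(1+k\theta/(1-\theta))$.

\begin{definition}[Noise models]
A \emph{noise model} is the joint distribution of an underlying label $U\in\gU$ and a recorded label $Y$ in a finite set $\gY$. It is \emph{connected} if the bipartite graph on $\gU\sqcup\gY$ whose edges are the pairs of positive probability is connected. The labels are \emph{$\rho$-incomplete} if, independently of everything else, $Y=U$ with probability $\rho$ and $Y=\bot$ otherwise.
\end{definition}

When all symbols have positive probability, connectedness says that $f(U)=g(Y)$ holds almost surely only for constant $f$ and $g$. Incomplete labels, one-sided noise, and additive noise supported on two or more consecutive integers all give connected models. The symbol $\bot$ is protected like any other label. In particular, our results cover a labels party that sees a missing label as the default value $0$.

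Throughout, the triples $(X_i,U_i,Y_i)$ are i.i.d., and $Y_i$ is independent of $X_i$ given $U_i$. We let $V_i=\RR_\theta(U_i)$, with fresh randomness. The distributions of $U$, $V$ and $Y$ are denoted by $P$, $Q$ and $R$, and $\gY$ is the support of $R$.

\begin{definition}[Simulation error]
For a channel $K$ from $\gU^n$ to messages, $\err_\theta(M,K)$ is the total variation distance between the distributions of $(U^n,M(Y^n))$ and $(U^n,K(V^n))$.
\end{definition}

In both experiments the features are obtained from $U^n$ by the same channel. So $\err_\theta(M,K)$ also bounds the distance between the features party's views $(X^n,M(Y^n))$ and $(X^n,K(V^n))$. A single $K$ thus works however the features are related to the underlying labels.

\section{Simulating a Private Message}\label{sec:sim}

\subsection{Randomized Response Simulates Every Mechanism}

Our main result is the following.

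\begin{theorem}\label{thm:connected}
For every connected noise model and every $\eps>0$ there is $c>0$ with the following property. Let $n\ge2$ and $1-\theta\le c/\ln n$. For every $(\eps,\delta)$-DP mechanism $M$ on $\gY^n$ there is a channel $K$ with
\[
\err_\theta(M,K)\ \le\ 20\,|\gY|\sqrt{n\delta+n^{-2}} .
\]
\end{theorem}

If every pair $(u,y)$ has positive probability, then $Y$ is itself a post-processing of randomized response and the theorem is immediate. Its content lies in the models where a recorded label rules out some underlying labels. These are the models in which algebraic learning algorithms survive the noise \citep{ag}.

When most labels are missing, much noisier responses suffice.

\begin{theorem}\label{thm:sparse}
Let the labels be $\rho$-incomplete, and let every nonzero entry of $P$ be at least $\mu$. Suppose that $n\ge2$ and
\[
\theta^2\ \ge\ 12000\,e^{\eps}\,\frac{\rho\ln n}{\mu}.
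\]
For every $(\eps,\delta)$-DP mechanism $M$ there is a channel $K$ with $\err_\theta(M,K)\le 20(k+1)\sqrt{n\delta+n^{-2}}$.
\end{theorem}

The hypotheses of the two theorems cannot be relaxed by much.

\begin{proposition}\label{prop:tight}
Fix $\eps>0$. In each case below there are $(\eps,0)$-DP mechanisms $M_n$ for which $\inf_K\err_\theta(M_n,K)$ stays bounded away from $0$ as $n\to\infty$.
\begin{enumerate}[label=(\alph*),nosep]
\item The noise model is fixed and not connected, $P$ has full support, and $n(1-\theta)\to\infty$.
\item $Y=UB$ for independent uniform bits $U$ and $B$, and $1-\theta\ge C/\ln n$ for a large enough $C=C(\eps)$.
\item $U$ is a uniform bit, the labels are $\rho$-incomplete, and $\theta^2<\rho<1$ are fixed.
\end{enumerate}
\end{proposition}

\subsection{Exchanging One Label at a Time}

Let $W(u\mid y)=\Pr[U=u\mid Y=y]$ and $W'(u\mid v)=\Pr[U=u\mid V=v]$. Let $\pi$ be the posterior of $Y_1$ given the message and all the other recorded labels. Then the posterior of $U_1$ is $\pi W$. By privacy, $\pi$ is very likely to lie in
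\[
\gN:=\{\pi:\ \Lambda^{-1}\le \pi(y)/R(y)\le\Lambda\ \text{ for all } y\in\gY\},\qquad \Lambda:=e^{\eps+2}.
\]
For such $\pi$ and suitable $\theta$ there is a distribution $\Psi(\pi)$ with $\Psi(\pi)W'=\pi W$. We may therefore discard $Y_1$ and draw $V_1\sim\Psi(\pi)$ in its place, without changing the joint distribution of $U^n$ and the message. Algorithm~\ref{alg:exchange} does this for each user in turn.

\begin{algorithm}[t]
\caption{Construction of the post-processing $K$.}\label{alg:exchange}
\begin{algorithmic}
\STATE {\bf Input:} Mechanism $M$; map $\Psi$ from distributions on $\gY$ to distributions on $\gU$.
\STATE $A_0\gets$ the distribution of $(Y_1,\dots,Y_n,M(Y^n))$
\FOR{$t=1,\dots,n$}
\STATE Write $\omega=(v_1,\dots,v_{t-1},y_{t+1},\dots,y_n,z)$ for all coordinates except the $t$th
\STATE $\pi_\omega\gets$ the conditional distribution of $y_t$ given $\omega$ under $A_{t-1}$
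\STATE $A_t(\omega,v_t)\gets A_{t-1}(\omega)\cdot\Psi(\pi_\omega)(v_t)$
\ENDFOR
\RETURN $K(z\mid v_1,\dots,v_n)=A_n(z\mid v_1,\dots,v_n)$, defined arbitrarily on null events
\end{algorithmic}
\end{algorithm}

The difficulty is that $V_1$ depends on the other labels through $\pi$, so it leaks information about them. Adding up these leaks over $n$ steps would destroy the privacy that the next step needs. However, the discarded $Y_1$ also carried information about the other labels, through the same $\pi$. We choose $\Psi$ so that $V_1$ never leaks more than $Y_1$ did.

This comparison needs a suitable measure of leakage. For distributions $A,B$ on a countable set and $\sigma,s\in\R$, let
\begin{align*}
G_\sigma(A,B)&:=\sum_\omega\big(A(\omega)-e^\sigma B(\omega)\big)_+-(1-e^\sigma)_+,\\
\Delta_s(A,B)&:=\int_\R e^{-p|\sigma-s|}\,G_\sigma(A,B)\,d\sigma,\qquad p:=3\ln n .
\end{align*}
For $\sigma\ge0$, $G_\sigma$ is the hockey-stick divergence that defines approximate DP. The quantity $\Delta_s$ smooths it over a window of width about $1/p$.

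\begin{definition}\label{def:adm}
The map $\Psi$ is \emph{admissible} if
\begin{enumerate}[label=(A\arabic*),nosep]
\item $\Psi$ is affine on $\gN$, $\Psi(R)=Q$, and $\Psi(\pi)W'=\pi W$ for all $\pi\in\gN$;
\item $\Delta_s(\Psi(\pi),\Psi(\pi'))\le\Delta_s(\pi,\pi')$ for all $s\in\R$ and all distributions $\pi,\pi'$ on $\gY$.
\end{enumerate}
\end{definition}

In general no channel from $\gY$ to $\gU$ satisfies (A1), so (A2) does not follow from data processing. The smoothing is what makes it attainable.

\begin{lemma}[Exchange lemma]\label{lem:exchange}
If $n\ge 2$, $\Psi$ is admissible and $M$ is $(\eps,\delta)$-DP, then the output of Algorithm~\ref{alg:exchange} satisfies $\err_\theta(M,K)\le20|\gY|\sqrt{n\delta+n^{-2}}$.
\end{lemma}

\begin{proof}[Proof Sketch.]
Fix a user $j$ who has not yet been processed. Compare the distributions of all the other coordinates under two values of $y_j$. By a chain rule and (A2), no exchange increases $\Delta_s$ between them. Initially $\Delta_{\eps+1}$ is tiny because $M$ is private. So when $j$ is reached, its posterior is still in $\gN$ with high probability, and (A1) applies. The same contraction, now for $\Delta_0$, shows that $(v_1,\dots,v_n)$ is close to i.i.d.\ under $A_n$. The full proof is in Appendix~\ref{app:exchange}.
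\end{proof}

Theorems~\ref{thm:connected} and~\ref{thm:sparse} follow once admissible maps are constructed, which we do in Appendix~\ref{app:maps}.

\section{Efficient Learning}\label{sec:learn}

Fix $k$. A \emph{learning problem} consists of a loss $\ell:\R\times\gU\to[0,1]$, a family of distributions $\gD$ on $\{0,1\}^d\times\gU$ for each $d$, and a benchmark $\opt(\gD)$ for each $\gD$. A \emph{learner} is a randomized circuit that maps its training data and a test feature $X$ to a prediction $\hat u$. It is \emph{$\alpha$-accurate} if $\E\,\ell(\hat u,U)\le\opt(\gD)+\alpha$ for every $\gD$ in the family, where $(X,U)\sim\gD$ is a fresh example. This covers realizable and agnostic learning, with or without distributional assumptions. Circuits may depend non-uniformly on the parameters, but not on $\gD$. In particular, the label distribution is unknown.

\begin{theorem}\label{thm:equiv}
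For every learning problem the following are equivalent. In each item, the polynomial bounds both the number of examples and the size of the learner.
\begin{enumerate}[label=(\alph*)]
\item For some fixed $\eps$ and all $d,\alpha,\rho,\delta$, there is an $\alpha$-accurate feature-oblivious $(\eps,\delta)$-DP protocol for $\rho$-incomplete labels, of complexity $\mathrm{poly}(d,1/\alpha,1/\rho,\log(1/\delta))$.
\item For all $d,\alpha,\theta$, there is an $\alpha$-accurate learner from examples $(X,\RR_\theta(U))$, of complexity $\mathrm{poly}(d,1/\alpha,1/\theta)$.
\item For all $d,\alpha,\rho,\eps$, there is an $\alpha$-accurate feature-oblivious $(\eps,0)$-DP protocol for $\rho$-incomplete labels, of complexity $\mathrm{poly}(d,1/\alpha,1/\rho,1/\eps)$, in which the labels party reads $\bot$ as $0$ and randomizes each label separately.
\end{enumerate}
\end{theorem}

For realizable binary classification, (b) is learning with random classification noise \citep{al}. The equivalence of (a) and (c) says that, for incomplete labels, nothing becomes efficiently learnable through joint mechanisms, unbounded computation by the labels party, a large constant $\eps$, or $\delta>0$.

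\begin{proof}[Proof Sketch.]
The main implication is (a)$\Rightarrow$(b). We take $\rho$ polynomially small and apply Theorem~\ref{thm:sparse}. The channel $K$ may be hard to compute, but the pair $(V^n,K(V^n))$ does not involve the features. So samples of this pair can be built into the learner, which arranges its noisy examples to match the stored $V^n$. Appendix~\ref{app:learn} gives the details, including the treatment of unknown and very small label probabilities.
\end{proof}

We now compare with algorithms that see the features. In \emph{parity regression}, $X$ is uniform on $\{0,1\}^d$ and $U=\langle X,w\rangle\bmod 2$ for an unknown $w\neq0$. The label is $Y=UB$ for an independent uniform bit $B$. Under the loss $(h(X)-Y)^2$, a predictor $h$ has excess risk $\E(h(X)-U/2)^2$. The constant predictor $1/4$ has excess risk $1/16$.

We say that LPN is hard at rate $\nu$ if polynomial-size circuits have advantage $o(1)$ in distinguishing uniform samples from samples $(X,\langle X,w\rangle+e\bmod 2)$, where $w$ is uniform and $e\sim\mathrm{Ber}(\nu)$. No polynomial-time algorithm is known even for $\nu=\log^2(d)/d$; see \citet{gmr}.

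\begin{corollary}\label{cor:lpn}
\begin{enumerate}[label=(\alph*),nosep]
\item For $\eps\le1$, a polynomial-time $(\eps,0)$-label DP algorithm that sees the features recovers $w$ in parity regression with probability $0.99$.
\item Suppose that LPN is hard at rate $1/\ln^2d$. Let $\eps$ be any constant, $d\le n\le\mathrm{poly}(d)$ and $\delta=o(1/n)$. Then every feature-oblivious $(\eps,\delta)$-DP protocol with a polynomial-size learner has expected excess risk at least $1/16-o(1)$ for a uniformly random $w\ne0$.
\end{enumerate}
\end{corollary}

\section{Related Work}\label{sec:related}

\citet{ghazi21,ghazi23} and \citet{unbiased} find optimal randomizers for a single label. Minimax rates under label DP are given by \citet{zhao} for the local and central models, and by \citet{chua} for convex optimization in the local model. \citet{auddy} give rates for private linear regression on vertically partitioned data. The lower bounds in these works are statistical. On the computational side, \citet{btt} show that an efficient realizable learner can be made label private when the features are available. We know of no earlier characterization of efficient learning in the feature-oblivious setting.

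Theorem~\ref{thm:equiv} is modeled on the work of \citet{klnrs}, who also gave a private learner for parities. Corollary~\ref{cor:lpn}(a) is a routine use of subsample-and-aggregate \citep{nrs}. The use of stored samples in Theorem~\ref{thm:equiv} is the argument of \citet{adleman}.

\citet{kov} show that on one pair of adjacent inputs, every DP mechanism is a post-processing of randomized response. Our theorems simulate a mechanism on all $n$ labels at once, on average over the data. \citet{mmprtv} observed that independent bits conditioned on a DP transcript form a Santha--Vazirani source, and this is the starting point of our exchange. For parities, \citet{gmr} reduce LPN to learning with Santha--Vazirani noise in batches of size $b$, losing a factor $2^{b+2}$ in the bias. The two results are incomparable. We need noise in the labels and unpredictability given \emph{all} other coordinates, but we allow one batch of size $n$ and use no algebraic structure.

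Our theorems can also be read as decompositions of a posterior into product measures. \citet{eldan} obtains such decompositions in transportation distance under a low-complexity assumption. Replacing coordinates one at a time follows Lindeberg's method, and integrals of hockey-stick divergences are a standard representation of $f$-divergences \citep{sv}.

\section{Conclusions and Future Directions}\label{sec:conc}

We have shown that on noisy or incomplete labels, a private message is a post-processing of randomized response. As a result, efficient feature-oblivious learning from incomplete labels coincides with noise-tolerant learning.

Several questions remain. First, we do not characterize learning from complete, noiseless labels. Proposition~\ref{prop:tight}(a) shows that this would need a different method. Second, the simulating responses are applied to the underlying labels, at a privacy level other than $\eps$. So we make no claim that randomized response has the best sample complexity for a given $\eps$. Third, our reduction is non-uniform, and the degree of its polynomial depends on $k$. Finally, the proof uses exact posteriors, and we do not know whether the characterization extends to computational DP.

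\appendix

\section{Proof of the Exchange Lemma}\label{app:exchange}

Write $m=|\gY|$, and note that $p=3\ln n>2$. We use three elementary facts.
\begin{enumerate}[label=(G\arabic*),nosep]
\item $G_\sigma(A,B)=e^\sigma G_{-\sigma}(B,A)$ and $0\le G_\sigma(A,B)\le G_0(A,B)=\TV(A,B)$. Also, $G_\sigma$ is non-increasing for $\sigma\ge0$.
\item $G_\sigma(A,B)=0$ outside the smallest interval containing all the values $\ln(A(\omega)/B(\omega))$.
\item $G_\sigma(A,B)+(1-e^\sigma)_+=\max_S\,[A(S)-e^\sigma B(S)]$. Hence $G_\sigma$ does not increase when a channel is applied to both arguments, and $|\Delta_s(A,B)-\Delta_s(A',B)|\le\frac2p\TV(A,A')$.
\end{enumerate}

For a distribution $A(\omega,y)=A(\omega)\pi_\omega(y)$ on $\Omega\times\gY$, define $A^\Psi(\omega,v):=A(\omega)\Psi(\pi_\omega)(v)$.

\begin{lemma}\label{lem:contract}
If $\Psi$ satisfies (A2), then $\Delta_s(A^\Psi,B^\Psi)\le\Delta_s(A,B)$ for all $A$, $B$ and $s$.
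\end{lemma}

\begin{proof}
Let $B(\omega,y)=B(\omega)\pi'_\omega(y)$. If $A(\omega)$ and $B(\omega)$ are positive, put $L_\omega=\ln(A(\omega)/B(\omega))$. Then
\[
\sum_y\big(A(\omega,y)-e^\sigma B(\omega,y)\big)_+=\big(A(\omega)-e^\sigma B(\omega)\big)_++A(\omega)\,G_{\sigma-L_\omega}(\pi_\omega,\pi'_\omega).
\]
For the other $\omega$, the identity holds without the last term. Let $A_\Omega,B_\Omega$ be the marginals on $\Omega$. Summing over $\omega$ and integrating over $\sigma$ gives
\[
\Delta_s(A,B)=\Delta_s(A_\Omega,B_\Omega)+\sum_{\omega:\,A(\omega)B(\omega)>0}A(\omega)\,\Delta_{s-L_\omega}(\pi_\omega,\pi'_\omega).
\]
The same formula holds for $A^\Psi$ and $B^\Psi$, with the same marginals. Now apply (A2) to each term.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Let $\beta:=6m^2(\delta+e^{-p})$.

\paragraph{Stage I: The posteriors stay in $\gN$.}
Fix $j$. We claim that in step $j$,
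\begin{equation}\label{eq:bad}
\Pr_{\omega\sim A_{j-1}}[\pi_\omega\notin\gN]\le\beta .
\end{equation}
For $t<j$, the coordinate $y_j$ has distribution $R$ under $A_t$. Let $A_t^y$ be the distribution of all the other coordinates given $y_j=y$. In step $t$ the coordinate $y_j$ is part of $\omega$, so conditioning on it commutes with that step. That is, $A_t^y=(A_{t-1}^y)^\Psi$, where $\Psi$ acts on coordinate $t$. By Lemma~\ref{lem:contract}, for all $y,y'$,
\[
\Delta_{\eps+1}(A^y_{j-1},A^{y'}_{j-1})\le\Delta_{\eps+1}(A^y_0,A^{y'}_0).
\]
The labels are independent and $M$ is private, so $G_\sigma(A_0^y,A_0^{y'})\le\delta$ for $\sigma\ge\eps$. For $\sigma<\eps$ we use $G_\sigma\le1$. The right side is therefore at most $(2\delta+e^{-p})/p$. On the left side, restrict the integral to $[\eps,\eps+1]$ and use the monotonicity in (G1). This gives
\[
G_{\eps+1}(A^y_{j-1},A^{y'}_{j-1})\le\frac{2\delta+e^{-p}}{1-1/e}.
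\]
Let $S_{y,y'}=\{\omega:A^y_{j-1}(\omega)>\Lambda A^{y'}_{j-1}(\omega)\}$. On this set, $A^y_{j-1}-e^{\eps+1}A^{y'}_{j-1}\ge(1-1/e)A^y_{j-1}$. Hence
\[
A^y_{j-1}(S_{y,y'})\le\frac{2\delta+e^{-p}}{(1-1/e)^2}\le6(\delta+e^{-p}).
\]
The ratios $\pi_\omega(y)/R(y)=A^y_{j-1}(\omega)/A_{j-1}(\omega)$ have mean $1$ under $R$. Suppose that $\pi_\omega\notin\gN$, and let $y$ and $y'$ attain the largest and the smallest ratio. Then $\omega\in S_{y,y'}$ and $A_{j-1}(\omega)\le A^y_{j-1}(\omega)$. Summing over the pairs $(y,y')$ proves \eqref{eq:bad}.

\paragraph{Stage II: The underlying labels are preserved.}
To \emph{decode} $A_t$, apply $W'$ to each $v$ coordinate and $W$ to each $y$ coordinate, independently, and keep $z$. Call the resulting distribution $\hat A_t$. Then $\hat A_0$ is the distribution of $(U^n,M(Y^n))$.

The distributions $A_{t-1}$ and $A_t$ have the same marginal on $\omega$. Given $\omega$, their decoded $t$th coordinates have distributions $\pi_\omega W$ and $\Psi(\pi_\omega)W'$. By (A1), these agree when $\pi_\omega\in\gN$. The other coordinates are decoded by the same channel in both cases. So \eqref{eq:bad} gives $\TV(\hat A_{t-1},\hat A_t)\le\beta$, and
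\begin{equation}\label{eq:decode}
\TV(\hat A_0,\hat A_n)\le n\beta .
\end{equation}

\paragraph{Stage III: The responses are nearly independent.}
Let $\bar A_t$ be the marginal of $A_t$ without $z$, and let $B_t=Q^{\otimes t}\otimes R^{\otimes(n-t)}$. In this stage $\Psi$ acts on coordinate $t$. Since $\Psi(R)=Q$, we have $B_t=B_{t-1}^\Psi$.

In step $t$, write $\omega=(\bar\omega,z)$ and define
\[
b_{\bar\omega}=\Pr[\pi_\omega\notin\gN\mid\bar\omega],\qquad \pi^\circ_{\bar\omega}=\E[\pi_\omega\mid\bar\omega,\ \pi_\omega\in\gN],
\]
with $\pi^\circ_{\bar\omega}=R$ if $b_{\bar\omega}=1$. Let $A^\circ(\bar\omega,y)=\bar A_{t-1}(\bar\omega)\pi^\circ_{\bar\omega}(y)$.

Given $\bar\omega$, coordinate $t$ has distribution $\E[\pi_\omega\mid\bar\omega]$ under $\bar A_{t-1}$. This is within $b_{\bar\omega}$ of $\pi^\circ_{\bar\omega}$ in total variation. Under $\bar A_t$ it has distribution $\E[\Psi(\pi_\omega)\mid\bar\omega]$. This is within $b_{\bar\omega}$ of $\Psi(\pi^\circ_{\bar\omega})$, because $\Psi$ is affine on the closed convex set $\gN$. By \eqref{eq:bad}, both $\TV(\bar A_{t-1},A^\circ)$ and $\TV(\bar A_t,(A^\circ)^\Psi)$ are at most $\beta$. Then (G3) and Lemma~\ref{lem:contract} give
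\[
\Delta_0(\bar A_t,B_t)\le\Delta_0(A^\circ,B_{t-1})+\frac{2\beta}p\le\Delta_0(\bar A_{t-1},B_{t-1})+\frac{4\beta}p .
\]
Since $\bar A_0=B_0$, we obtain $\Delta_0(\bar A_n,B_n)\le4n\beta/p$.

Let $\tau=\TV(\bar A_n,Q^{\otimes n})$. By (G3), $G_\sigma(\bar A_n,B_n)\ge\tau-2\sigma$ for $0\le\sigma\le1$. Integrating over $[0,\tau/(4p)]$ gives $\Delta_0(\bar A_n,B_n)\ge e^{-1/4}\tau^2/(8p)$. Therefore $\tau\le7\sqrt{n\beta}$.

\medskip
To finish, note that the distribution of $(V^n,K(V^n))$ is at distance $\tau$ from $A_n$, and that decoding it gives the distribution of $(U^n,K(V^n))$. With \eqref{eq:decode}, this shows
\[
\err_\theta(M,K)\le\min\{1,\ n\beta+7\sqrt{n\beta}\}\le8\sqrt{n\beta}\le20m\sqrt{n\delta+n^{-2}}.\qedhere
\]
\end{proof}

\section{Construction of Admissible Maps}\label{app:maps}

Put $\eta=1-\theta$, so that $Q(v)=\theta P(v)+\eta/k$. For $h:\gU\to\R$ define
\[
F_h(v):=Q(v)\Big(1+\frac{h(v)-\E_Qh}{\theta}\Big).
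\]
The entries of $F_h$ sum to $1$, and
\begin{equation}\label{eq:invert}
(F_hW')(u)=P(u)\big(1+h(u)-\E_Ph\big).
\end{equation}
To see this, let $g=(h-\E_Qh)/\theta$. Since $Q(v)W'(u\mid v)=P(u)(\theta\ind[u=v]+\eta/k)$, the left side equals $P(u)(1+\theta g(u)+\frac\eta k\sum_vg(v))$. From $\E_Qg=0$ we get $\frac\eta k\sum_vg(v)=-\theta\,\E_Pg$, and \eqref{eq:invert} follows.

\subsection{Proof of Theorem~\ref{thm:connected}}

Here $C$ and $c$ denote positive constants that depend only on the noise model and $\eps$. They may change from line to line. We construct an admissible map whenever $\eta p\le c$, and the theorem then follows from Lemma~\ref{lem:exchange}. Connectedness implies that $P$ has full support.

\paragraph{The map.}
For a distribution $\pi$ on $\gY$, let $h=\pi W/P$ and $E(\pi):=F_h-\pi W$. Using $\E_Ph=1$, we find
\[
E(\pi)(v)=\frac{\eta}{k\theta}\Big(h(v)-Q(v)\sum_uh(u)\Big).
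\]
So $E$ is linear with coefficients at most $C\eta$ in absolute value, and the entries of $E(\pi)$ sum to $0$. Define
\[
\chi(\pi):=\min\Big\{1,\Big(2\Lambda\min_y\frac{\pi(y)}{R(y)}-1\Big)_+\Big\},\qquad \Psi(\pi):=\pi W+\chi(\pi)E(\pi).
\]
The cutoff $\chi$ is $C$-Lipschitz and equals $1$ on $\gN$. It vanishes outside the set $\gN'=\{\pi:\pi(y)>R(y)/(2\Lambda)\text{ for all }y\}$, and on $\gN'$ we have $\pi W\ge P/(2\Lambda)$. Hence for small $\eta$, $\Psi(\pi)$ is a distribution of the form
\begin{equation}\label{eq:xi}
\Psi(\pi)(u)=(\pi W)(u)\,e^{\xi_u(\pi)},\qquad|\xi_u(\pi)|\le C\eta,\qquad|\xi_u(\pi)-\xi_u(\pi')|\le C\eta\,\TV(\pi,\pi'),
\end{equation}
where $\xi_u=0$ outside $\gN'$. On $\gN$ we have $\Psi(\pi)=F_h$, and $h\equiv1$ when $\pi=R$. So \eqref{eq:invert} gives (A1).

\paragraph{Reduction for (A2).}
If neither $\pi$ nor $\pi'$ is in $\gN'$, then (A2) is data processing. For the other cases it suffices to prove that
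\begin{equation}\label{eq:goal}
\int_\R \phi(\sigma)\big[G_\sigma(\Psi(\pi),\Psi(\pi'))-G_\sigma(\pi,\pi')\big]\,d\sigma\le0
\end{equation}
for $\pi\in\gN'$, any $\pi'\ne\pi$, and any integrable $\phi>0$ with $2p$-Lipschitz logarithm. Indeed, by (G1), swapping the two arguments replaces the weight $e^{-p|\sigma-s|}$ by $e^{-p|\sigma+s|-\sigma}$, and both weights have these properties.

Let $L_y=\ln(\pi(y)/\pi'(y))\in(-\infty,\infty]$. The interval $I=[\min_yL_y,\max_yL_y]\cap\R$ contains $0$. Put $r=\min\{1,|I|\}>0$, so that $\TV(\pi,\pi')\le r$. Write $q=\pi W$ and $q'=\pi'W$. We compare the decrease in $G_\sigma$ caused by $W$ with the increase caused by the factors $e^{\xi_u}$.

\paragraph{The decrease.}
Let $D(\sigma)=\min\{1,\min_y|\sigma-L_y|\}$. We claim that
\begin{equation}\label{eq:loss}
G_\sigma(\pi,\pi')-G_\sigma(q,q')\ge c\,D(\sigma)\,\ind[\sigma\in I].
\end{equation}
Set $b_y=\pi(y)-e^\sigma\pi'(y)=\pi(y)(1-e^{\sigma-L_y})$. Since $\pi\in\gN'$, we have $|b_y|\ge cD(\sigma)$. The left side of \eqref{eq:loss} equals
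\[
\sum_u\min\Big\{\sum_yW(u\mid y)(b_y)_+,\ \sum_yW(u\mid y)(-b_y)_+\Big\},
\]
which is nonnegative. If $\sigma\in I$ and $D(\sigma)>0$, the signs of the $b_y$ split $\gY$ into two nonempty parts. By connectedness, some $u$ has a neighbor in each part. The term of this $u$ is at least $cD(\sigma)$, which proves the claim.

\paragraph{The increase.}
Let $a=r/p$. For an interval $J$, let $J^+$ be the set of points within distance $a$ of $J$. We claim that
\begin{equation}\label{eq:gain}
G_\sigma(\Psi(\pi),\Psi(\pi'))-G_\sigma(q,q')\le C\eta r\,\ind[\sigma\in I^+].
\end{equation}
The log-ratios of $q$ to $q'$ lie between $\min_yL_y$ and $\max_yL_y$. By \eqref{eq:xi}, those of $\Psi(\pi)$ to $\Psi(\pi')$ differ from them by at most $C\eta r\le a$. So (G2) gives the claim outside $I^+$. For $\sigma\in I^+$, factor $e^{\xi_u(\pi')}$ out of the $u$th term to get
\[
\sum_u\big(\Psi(\pi)(u)-e^\sigma\Psi(\pi')(u)\big)_+\le(1+C\eta)\Big[\sum_u\big(q(u)-e^\sigma q'(u)\big)_++C\eta r\Big].
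\]
The sum on the right equals $G_\sigma(q,q')+(1-e^\sigma)_+$. The first term is at most $r$ by (G1) and (G3). The second is at most $\min\{1,|I|+a\}\le2r$. This proves \eqref{eq:gain}.

\paragraph{Integration.}
Since $a\le|I|$, we can partition $I$ into intervals $J$ with lengths in $[a,2a]$. The sets $J^+$ cover $I^+$. Each has length at most $4a\le4/p$, so $\phi$ varies on it by a factor at most $e^8$. Let $\phi_J$ be the maximum of $\phi$ on $J^+$. The points within $a/(4m)$ of some $L_y$ have total length at most $a/2$. Therefore
\[
\int_J\phi D\ge e^{-8}\phi_J\,\frac{a^2}{8m},\qquad\text{while}\qquad \eta r\int_{J^+}\phi\le4\eta p\,\phi_J\,a^2 .
\]
If $\eta p$ is a small enough constant, the decrease \eqref{eq:loss} on each $J$ outweighs the increase \eqref{eq:gain} on $J^+$. Summing over $J$ proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:sparse}}

Here $\gY=\mathrm{supp}(P)\cup\{\bot\}$, and the hypothesis implies
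\begin{equation}\label{eq:hyp}
\theta^2\ge500\,\Lambda p\rho/\mu .
\end{equation}
For a distribution $\pi$ on $\gY$, let $a_\pi(u)=\min\{\Lambda,\ \pi(u)/(\rho P(u))\}$ if $P(u)>0$, and let $a_\pi(u)=1$ otherwise. Define
\[
\Psi(\pi)(v):=F_{\rho a_\pi}(v)=Q(v)\Big(1+\frac\rho\theta\big(a_\pi(v)-\E_Qa_\pi\big)\Big).
\]
By \eqref{eq:hyp}, $\rho\Lambda/\theta\le1/2$. So $\Psi(\pi)$ is a distribution and $\Psi(\pi)\ge Q/2$.

On $\gN$ the truncation at $\Lambda$ has no effect. Thus $\Psi$ is affine there, $\Psi(R)=Q$, and $\rho\,\E_Pa_\pi=1-\pi(\bot)$. By \eqref{eq:invert}, $(\Psi(\pi)W')(u)=\pi(u)+\pi(\bot)P(u)=(\pi W)(u)$. This proves (A1).

For (A2), let $r=\max_u|a_\pi(u)-a_{\pi'}(u)|\le\Lambda$. We may assume $r>0$. Let $\kappa=4\rho r/\theta$. The log-ratios of $\Psi(\pi)$ to $\Psi(\pi')$ lie in $[-\kappa,\kappa]$. So $G_\sigma(\Psi(\pi),\Psi(\pi'))$ is at most $\kappa$, and it vanishes for $|\sigma|>\kappa$. By \eqref{eq:hyp}, $p\kappa\le1/125$. Hence
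\begin{equation}\label{eq:upper}
\Delta_s(\Psi(\pi),\Psi(\pi'))\le2\kappa^2e^{p\kappa}e^{-p|s|}\le\frac{33\rho^2r^2}{\theta^2}\,e^{-p|s|}.
\end{equation}
Let $u$ attain the maximum that defines $r$, so that $P(u)\ge\mu$. Put $\sigma_0=r/(4\Lambda p)\le1/(4p)$. Suppose first that $a_\pi(u)>a_{\pi'}(u)$. Then $a_{\pi'}(u)<\Lambda$ is not truncated, and for $0\le\sigma\le\sigma_0$,
\[
G_\sigma(\pi,\pi')\ge\pi(u)-e^\sigma\pi'(u)\ge\rho P(u)\,(r-2\sigma\Lambda)\ge\rho\mu r/2 .
\]
If instead $a_\pi(u)<a_{\pi'}(u)$, the same argument and (G1) give $G_\sigma(\pi,\pi')\ge e^{-1/4}\rho\mu r/2$ for $-\sigma_0\le\sigma\le0$. In both cases,
\begin{equation}\label{eq:lower}
\Delta_s(\pi,\pi')\ge e^{-1/2}\cdot\frac{\rho\mu r}2\cdot\sigma_0\,e^{-p|s|}\ge\frac{\rho\mu r^2}{14\Lambda p}\,e^{-p|s|}.
\end{equation}
Since $33\cdot14\le500$, the bounds \eqref{eq:hyp}, \eqref{eq:upper} and \eqref{eq:lower} give (A2). The theorem follows from Lemma~\ref{lem:exchange}. \qed

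\section{Proof of Proposition~\ref{prop:tight}}

In the simulated experiment, conditioned on $V^n$ and $K(V^n)$, the $U_i$ are independent with distributions $W'(\cdot\mid V_i)$. This is all we use, so the bounds below hold uniformly over $K$.

\paragraph{(a)}
The indicator of a connected component gives nonconstant $\{0,1\}$-valued functions with $f(U)=g(Y)$. Let the message $Z$ be $\sum_ig(Y_i)$ plus discrete Laplace noise of scale $1/\eps$. In the real experiment, the event $|\sum_if(U_i)-Z|\le(\eta n)^{1/4}$ has probability tending to $1$. In the simulated experiment, $W'(u\mid v)\ge\eta P(u)/k$, so each $f(U_i)$ has conditional variance $\Omega(\eta)$. By the Berry--Esseen theorem, the event has probability $O((\eta n)^{-1/4})$.

\paragraph{(b)}
Noisier responses are post-processings of less noisy ones, so we may take $\eta=C/\ln n$. Let $\lambda=\tanh(\eps/2)$. For $u\in\{0,1\}^b$ let
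\[
\psi(u)=\prod_{i=1}^b\frac{1+(-1)^{u_i}/\theta}{2},
\]
where $b$ is the least integer with $\psi(0)\ge3/\lambda$. Then $|\psi|\le\psi(0)=O(1)$ and $b=O(1/\eta)$. So $2^b\le n^{1/4}$ if $C$ is large enough.

Split the users into $N=\lfloor n/b\rfloor$ blocks of size $b$. For each block $J$, the mechanism releases an independent sign $Z_J$ with mean $\lambda\prod_{i\in J}(-1)^{Y_i}$. This is $(\eps,0)$-DP. Consider the statistic $T=\sum_JZ_J\,\psi(U_J)$.

In the real experiment, $\E[Z_J\mid U_J]=\lambda\ind[U_J=0]$. So $T$ has mean at least $3N2^{-b}$ and variance $O(N)$. In the simulated experiment, $\E[\psi(U_J)\mid V_J]=\ind[V_J=0]$. Given $V^n$ and the message, $T$ thus has variance $O(N)$ and mean at most $|\{J:V_J=0\}|$. This count has mean $N2^{-b}$ and variance at most $N$. Since $N2^{-b}/\sqrt N\to\infty$, Chebyshev's inequality shows that $\Pr[T\ge2N2^{-b}]$ tends to $1$ in the first experiment and to $0$ in the second.

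\paragraph{(c)}
Let $Z$ be $\sum_{i:Y_i\neq\bot}(-1)^{Y_i}$ plus discrete Laplace noise of scale $2/\eps$, and let $S=\sum_i(-1)^{U_i}$. In the real experiment, $\Pr[|S-Z|\le\sqrt n]$ tends to the mass that $N(0,1-\rho)$ gives to $[-1,1]$. In the simulated experiment, each term of $S$ has conditional variance $1-\theta^2$. By the Berry--Esseen theorem, the probability is at most $o(1)$ plus the mass that $N(0,1-\theta^2)$ gives to $[-1,1]$. This mass is strictly smaller, because $1-\theta^2>1-\rho$. \qed

\section{Proofs for Section~\ref{sec:learn}}\label{app:learn}

\subsection{Proof of Theorem~\ref{thm:equiv}}

The implication (c)$\Rightarrow$(a) is immediate.

\paragraph{(b)$\Rightarrow$(c).}
We may assume $\eps\le1$. Let $\theta=\rho\eps/(8k)$. After reading $\bot$ as $0$, the labels party maps a label $y$ to $v$ with probability
\[
\Pr[\RR_\theta(0)=v]+\frac\theta\rho\big(\ind[v=y]-\ind[v=0]\big).
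\]
These numbers sum to $1$ over $v$ and lie within $\eps/(4k)$ of $1/k$. So they define an $(\eps,0)$-DP randomizer. Given $U=u$, its input is $u$ with probability $\rho$ and $0$ otherwise. Its output is therefore distributed exactly as $\RR_\theta(u)$, and the features party can run the learner from (b).

\paragraph{(a)$\Rightarrow$(b).}
We may assume $\alpha,\theta\le1/2$, since a learner can add more noise itself. Let $S=d/(\alpha\theta)$. We construct a $10\alpha$-accurate learner of complexity polynomial in $S$.

\emph{Choosing the protocols.}
For $\rho\le1/S$, take the protocol from (a) with $\delta=2^{-1/\rho}$. By adding examples that it ignores, we may assume that it uses exactly $n=\lceil\rho^{-c}\rceil$ examples, for a constant $c\ge1$. For $\mu\in(0,1]$, set $\rho(\mu)=(\mu/S)^3/C$. We have $\rho\ln n=O(\rho^{2/3})$, $\sqrt{n\delta+n^{-2}}=O(\rho)$ and $(\mu/S)^2\le\mu\theta^2$. So for a large enough constant $C$, Theorem~\ref{thm:sparse} applies to this protocol at $\rho=\rho(\mu)$, with error at most $\alpha$.

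Let $\mu_0=1/k$. For $t=0,\dots,k$, let $n_t$ be the number of examples at $\rho(\mu_t)$, and let $\mu_{t+1}=\alpha/(kn_t)$. The $\mu_t$ decrease and the $n_t$ increase. Since $k$ is fixed, $n_k$ and the sizes of all $k+1$ learners are polynomial in $S$.

\emph{Estimating the label distribution.}
Consider the distributions on $\gU$ whose entries are multiples of $1/\lceil2kn_k/\alpha\rceil$. This grid has polynomial size. Using polynomially many noisy examples, debias the empirical label frequencies and round to the nearest grid point. This gives $\hat P$ with $\E\,\TV(\hat P,P)\le\alpha/n_k$.

One of the $k+1$ disjoint intervals $[\mu_{t+1},\mu_t)$ contains no entry of $\hat P$. Fix the first such $t$ and put $n=n_t$. Move the mass of all entries below $\mu_{t+1}$ to a largest entry, and call the result $P'$. Every nonzero entry of $P'$ is at least $\mu_t$, and $\TV(P',\hat P)\le\alpha/n$. Hence $\gamma:=n\,\TV(P,P')$ satisfies $\E\gamma\le2\alpha$.

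Let $M$ and $\mathcal A$ be the mechanism and the learner at $\rho(\mu_t)$. Let $K$ be given by Theorem~\ref{thm:sparse} for $M$ and $P'$. Both experiments in $\err_\theta(M,K)$ apply fixed channels to $U^n$. So under the true distribution $P$, the simulation error is at most $\alpha+2\gamma$.

\emph{Sampling the message first.}
Draw $(v,z)$ from the distribution of $(V^n,K(V^n))$ under $P'$. For each $i$, independently draw $x_i$ from the distribution of $X$ given $V=v_i$ under $\gD$. Run $\mathcal A$ on $(x_1,\dots,x_n,z)$. Had $(v,z)$ been drawn under $P$, this input would be distributed exactly as $(X^n,K(V^n))$. Using $P'$ changes its distribution by at most $\gamma$. The input is therefore within $\alpha+3\gamma$ of the real view, and the procedure is $8\alpha$-accurate.

To obtain the $x_i$, fill a table $(x_{i,u})_{i\le n,\,u\in\gU}$ with the features of the first $n$ fresh examples having each noisy label $u$, and set $x_i=x_{i,v_i}$. Every noisy label has probability at least $1/(2k)$. So polynomially many examples fill the table, except with probability $\alpha$. Given that it is filled, its entries are independent and have the required distributions.

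\emph{Storing the samples.}
It remains to draw $(v,z)$ efficiently. Fix $\hat P$. The table, the coins of $\mathcal A$ and the test example together form a string $\zeta$ of polynomial length $L$. The loss is a function of $\zeta$ and $(v,z)$ with values in $[0,1]$. By Hoeffding's inequality and a union bound over the $2^L$ strings, there is a list of $O(L/\alpha^2)$ pairs $(v,z)$ such that, for every $\zeta$, the average loss over the list is within $\alpha$ of the expected loss. The list does not depend on $\gD$. Store one list for each grid point, and let the learner pick a random entry of the list for $\hat P$. The resulting circuit has polynomial size and is $10\alpha$-accurate. \qed

\subsection{Proof of Corollary~\ref{cor:lpn}}

\paragraph{(a)}
Split the examples into blocks of size $20d$. In each block, solve the equations $\langle x_i,w\rangle=1$ over $\mathbb F_2$ given by the examples with $y_i=1$, and return $0$ unless the solution is unique. For each $t\neq0$ we have $\Pr[Y=1,\ \langle X,t\rangle=1]\ge1/8$. So a block returns $w$ except with probability $2^d(7/8)^{20d}<1/4$. For each of the $d$ coordinates, count the blocks that return $1$ there, add Laplace noise of scale $d/\eps$, and compare with half the number of blocks. One label affects one block, so this is $(\eps,0)$-DP. With $O(d\log(2d)/\eps)$ blocks, all coordinates are correct with probability $0.99$.

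\paragraph{(b)}
Clipping $h$ to $[0,1/2]$ does not increase its excess risk. After clipping, let $g=4h-1\in[-1,1]$. Then
\[
\E\big(h(X)-U/2\big)^2=\tfrac1{16}\,\E\big(g(X)-(2U-1)\big)^2\ge\tfrac1{16}(1-2\Gamma),\qquad\Gamma:=\E\,[g(X)(2U-1)].
\]
It suffices to show that $\Gamma\le o(1)$.

For every $w\ne0$, the pair $(U,Y)$ follows the same noise model. Its edges are $(0,0)$, $(1,0)$ and $(1,1)$, so it is connected. Let $\theta=1-2/\ln^2d$, so that $(X,\RR_\theta(U))$ is an LPN sample of rate $1/\ln^2d$. For large $d$, Theorem~\ref{thm:connected} gives a channel $K$, independent of $w$, with error $o(1)$.

As in the previous proof, draw $(v,z)$ first. Then arrange $O(n)$ LPN samples so that their labels match $v$, and run the learner on their features and $z$. If there are too few samples with some label, which has probability $o(1)$, set $g=0$. The resulting $g$ has correlation at least $\Gamma-o(1)$ with $2U-1$. By averaging, some fixed $(v,z)$ does at least as well, and we store it in the circuit.

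Finally, take one more sample $(x,u')$ and accept with probability $(1+g(x)(2u'-1))/2$. On LPN samples the circuit accepts with probability at least $1/2+\theta\Gamma/2-o(1)$. On uniform samples it accepts with probability $1/2$. The hardness assumption gives $\Gamma\le o(1)$. \qed

\end{document}
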